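\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algpseudocode}

\newcommand{\DL}{\mathcal{DL}_{\mathbf D}^{4,\!\times}}
\newcommand{\SHI}{\mathcal{SHI}}
\newcommand{\keg}{KE$^{\gamma}$}
\newcommand{\Eg}{E$^{\gamma}$}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\Imp}{\mathit{Imp}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Col}{\textit{Collapse}}

\title{An almost linear versus exponential dichotomy for KE-tableaux over fixed two-variable terminologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how the \keg-tableau system of Cantone, Nicolosi-Asmundo, and Santamaria scales with the data. Fix a terminology in the equality-free two-variable part of the description logic $\DL$ (without role chains, cardinality restrictions, nominals, or data types), or a $\SHI$-TBox. Consider ABoxes with $m$ atomic assertions on $n$ individuals. If inconsistency is definable in Datalog, then it is decidable in deterministic time $m^{1+o(1)}$. Moreover, after a data-independent rewriting of the terminology, every inconsistent ABox has a closed tableau with $O(n\alpha(n))$ rule applications, where $\alpha$ is the inverse Ackermann function. If inconsistency is not definable in Datalog, every such rewriting into universal clauses requires exponentially many branches for infinitely many $n$.

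The upper bounds follow from a general theorem. Every constraint satisfaction problem with a finite template of bounded width is decidable in almost linear time. Its unsolvable instances contain unsolvable subinstances with $O(n)$ constraints and have resolution refutations of length $O(n\alpha(n))$.
\end{abstract}

\section{Introduction}

Cantone, Nicolosi-Asmundo, and Santamaria \cite{CNS} reason in the description logic $\DL$ by translating a knowledge base into universally quantified clauses of a set-theoretic fragment. Their \keg-tableau system, a variant of the system KE \cite{DM}, instantiates such clauses only when it uses them. They regard it as a step towards efficient reasoners for expressive ontologies, and they plan to cover full existential quantification. Their complexity bounds, however, are exponential in the number of individuals even when the terminology is fixed. It is natural to ask for which terminologies the system can handle large data.

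Reasoning with a fixed terminology has been related to constraint satisfaction in \cite{LW,BCLW}. Under this correspondence, rewritability into Datalog becomes \emph{bounded width} \cite{FV}, a property characterized in \cite{BK14}. All problems of bounded width can be decided by propagating information on pairs of variables \cite{Barto}, or by repeatedly testing single values \cite{Kozik}. They have resolution refutations of polynomial length, whereas all other problems require exponential length \cite{AO,GGPP}. Linear bounds are classical for Horn formulae \cite{DG} and for 2-CNF formulae \cite{APT}. To our knowledge, no subquadratic bound on time or on proof length was known for the whole class. Furthermore, \keg-tableaux are trees, and tree-like refutations can be exponentially longer than general ones \cite{BIW}.

In this paper we show that every finite template of bounded width admits almost linear bounds, both on time and on proof length (Theorem~\ref{thm:csp}). We deduce a dichotomy for the \keg-system, with its rules unchanged (Theorem~\ref{thm:main}). It applies to fixed equality-free two-variable terminologies, with atomic assertions as data. If such a terminology is rewritable into Datalog, a fixed set of additional clauses yields closed tableaux of size $O(n\alpha(n))$, which can be found in almost linear time. Most of these clauses merely give names to roles defined by concept products. If the terminology is not rewritable, no choice of universal clauses avoids exponential tableaux. The same dichotomy holds for $\SHI$-TBoxes, which admit full existential quantification and transitive roles.

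Our procedure contracts cycles in a graph of implications between statements of the form ``the value of $x$ lies in $S$''. The use of strong components goes back to \cite{APT}. Completeness rests on the theorem of Barto and Kozik on weak Prague instances \cite{BK16}, which are defined by conditions on the cycles of such a graph; related conditions are studied by Brady \cite{Brady}. We enforce these conditions by a process that only adds arcs, so that the incremental algorithm of \cite{CKLMP} applies. We then show that a linear number of arcs justifies the entire process.

\section{Preliminaries}

\subsection{The set-theoretic fragment and the \keg-system}

We write $C(x)$ and $R(x,y)$ for the set-theoretic atoms $x\in X^1_C$ and $\langle x,y\rangle\in X^3_R$ of \cite{CNS}, and we regard interpretations as first-order structures. A \emph{literal} is one of these atoms, an atom $x=y$, or the negation of an atom. A \emph{clause} is a formula $(\forall z_1)\ldots(\forall z_k)(\lambda_1\vee\dots\vee\lambda_\ell)$, where $k\ge0$, $\ell\ge1$, and the $\lambda_i$ are literals. Its free variables are called \emph{individuals}. An \emph{instance} of a clause is obtained by replacing its quantified variables with individuals.

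A \emph{\keg-tableau} for a finite set of clauses starts from the branch listing them. It grows by the following rules, which use the names and individuals of the input.
\begin{itemize}
\item[-] \Eg-rule: if a branch contains a clause and the complements of all disjuncts but one of an instance of it, add the remaining disjunct.
\item[-] PB-rule: split a branch into one with a literal and one with its complement.
\item[-] Substitution: if a branch contains $x=y$, add a copy of one of its formulae in which one of $x,y$ is replaced by the other.
\end{itemize}
The last rule simulates the treatment of equalities in \cite{CNS}. A branch is \emph{closed} if it contains two complementary literals or a literal $\neg(x=x)$. A tableau is closed if all its branches are. Its \emph{size} is the number of rule applications, so the input is not counted. A branch \emph{falsifies} an instance of one of its clauses if it contains the complements of all the disjuncts. One application of the \Eg-rule then closes it.

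\subsection{Two-variable terminologies}

A \emph{two-variable terminology} is a satisfiable finite set $\Phi$ of clauses without equality and without individuals, each having at most two quantified variables. This covers the following axioms of $\DL$: inclusions and equivalences of concepts and of roles, $C\sqsubseteq\forall R.D$, $\exists R.C\sqsubseteq D$, and symmetry, asymmetry, reflexivity, irreflexivity, and disjointness of roles. Terms may use Boolean operations, inverses, $\exists R.\mathit{Self}$, domain and range restrictions, and concept products. It does not cover role chains, transitivity, functionality, cardinality restrictions, nominals, identity roles, or data types.

Along with $\Phi$ we fix a finite set $\sigma$ of concept and role names. An \emph{ABox} is a finite set of assertions $C(a)$ and $R(a,b)$, with $C,R\in\sigma$. We also view it as a $\sigma$-structure on its individuals. Assertions with complex or negated terms from a fixed list are accommodated by defining names for those terms in $\Phi$ and putting the names in $\sigma$. An ABox $\A$ is \emph{consistent} if $\Phi\cup\A$ is satisfiable. The pair $(\Phi,\sigma)$ is \emph{Datalog-rewritable} if some Boolean Datalog program accepts exactly the inconsistent ABoxes.

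A reasoner may transform the terminology before it sees the data. A \emph{presentation} of $(\Phi,\sigma)$ is a finite set $\Psi$ of clauses such that, for every ABox $\A$, the set $\Psi\cup\A$ is satisfiable if and only if $\A$ is consistent. A presentation may use new concept and role names, equality, any number of quantifiers, and individuals of its own, which ABoxes do not mention.

\subsection{Constraint satisfaction}

A \emph{template} is a nonempty finite structure $B$ with finitely many relations, all of positive arity. We write $B$ also for its universe. An \emph{instance} over $B$ is a finite structure $I$ of the same signature. Its elements are called \emph{variables}, and the tuples of its relations are called \emph{constraints}. A \emph{solution} is a homomorphism $I\to B$. A template is a \emph{core} if all its endomorphisms are bijective. Every template retracts onto a core, and the two have the same solvable instances.

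A \emph{partial homomorphism} is a homomorphism from an induced substructure. A \emph{$k$-strategy} from $I$ to $B$ is a nonempty family of partial homomorphisms with domains of size at most $k$, closed under restriction, in which every member with domain of size less than $k$ extends to any further variable. A template $B$ has \emph{bounded width} if, for some $k$, every instance with a $k$-strategy to $B$ has a solution.

A \emph{network} over a finite set $E$ consists of a finite simple graph, a nonempty set $P_v\subseteq E$ for each vertex $v$, and a relation $P_{vw}\subseteq P_v\times P_w$ for each ordered pair of adjacent vertices. We require that $P_{wv}$ be the converse of $P_{vw}$, and that $P_{vw}$ project onto both $P_v$ and $P_w$. For $Z\subseteq P_v$ and a walk $p$ from $v$, let $Z+p$ be the image of $Z$ under the relations along $p$. We write $-p$ for the reversed walk. The network is a \emph{weak Prague instance} if, for every $v$, every $Z\subseteq P_v$, and all closed walks $p,q$ at $v$,
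\begin{equation}\label{eq:prague}
Z+p=Z\ \Longrightarrow\ Z-p=Z,\qquad Z+p+q=Z\ \Longrightarrow\ Z+p=Z.
\end{equation}

We shall use the following known results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A template has bounded width if and only if its unsolvable instances are definable in Datalog. If a Boolean Datalog program with at most $k$ variables per rule accepts $I$, and there is a $k$-strategy from $I$ to $U$, then it accepts $U$ \cite{FV,KV}.
\item The algebra of idempotent polymorphisms of a core of bounded width generates a congruence meet-semidistributive variety \cite{LZ}.
\item Let $\mathbf E$ be a finite idempotent algebra in such a variety. For every weak Prague instance over its universe there is a map $f$ on the vertices such that, for all adjacent $v,w$, the pair $(f(v),f(w))$ lies in the subuniverse of $\mathbf E^2$ generated by $P_{vw}$. This combines two results of \cite{BK16}: the generated subuniverses again form a weak Prague instance, and a weak Prague instance made of subuniverses has a solution.
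\item If $B$ does not have bounded width, there is $\delta>0$ such that, for infinitely many $n$, some unsolvable instance with $n$ variables has a $\lceil\delta n\rceil$-strategy to $B$. Indeed, sublinear width yields weak near-unanimity polymorphisms of all large arities \cite{AD22}, and these yield bounded width \cite{BK14}; see also \cite{AO}.
\item If $B$ has only unary and binary relations, and every subset of $B$ is among them, then $B$ has bounded width or solvability over $B$ is NP-complete \cite[Corollary~9]{Kazda}.
\item The strong components of a directed graph with $O(m)$ nodes can be maintained explicitly under $m$ arc insertions, deterministically, in total time $m^{1+o(1)}$ \cite{CKLMP}.
\end{enumerate}
All asymptotic bounds below refer to a fixed template or a fixed terminology.

\section{An almost linear algorithm for templates of bounded width}

Fix a template $B$ with $d$ elements and maximum arity $r$. Let $I$ be an instance with $n$ variables and $m$ constraints. We assume that every variable occurs in a constraint. For a constraint $c$, let $V_c$ be the set of its variables, and let $T_c$ be the set of maps $V_c\to B$ that satisfy it.

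A \emph{node} is a pair $(x,S)$, where $x$ is a variable and $S\subseteq B$. There are $2^dn$ nodes. A map $t$ \emph{satisfies} $(x,S)$ if $t(x)\in S$. It satisfies the \emph{implication} $u\to v$ between two nodes unless it satisfies $u$ but not $v$. Let $N_c$ be the set of nodes whose variable lies in $V_c$. Given an equivalence relation $\approx$ on the nodes, we put
\[
T_c^{\approx}=\{t\in T_c : t \text{ satisfies } u\to v \text{ for all } u,v\in N_c \text{ with } u\approx v\}.
\]
We say that $c$ \emph{supplies} the arc $u\to v$ if $u,v\in N_c$ and every member of $T_c^{\approx}$ satisfies $u\to v$.

The procedure \Col\ builds a directed graph $G$ on the nodes. At every moment, $u\approx v$ means that $u$ and $v$ lie in the same strong component of $G$.

\medskip
{\small
\begin{algorithmic}[1]
\Procedure{\Col}{$I$}
\State $G:=$ the graph without arcs; $\mathcal Q:=$ a queue of all constraints;
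\While{$\mathcal Q$ is not empty}
  \State remove a constraint $c$ from $\mathcal Q$ and compute the arcs that it supplies;
  \For{each of these arcs that is not in $G$}
    \State insert it in $G$, with label $c$;
    \If{this merges components $C_1,\dots,C_j$, with $C_1$ a largest one}
      \State append to $\mathcal Q$ every $c'$ such that $N_{c'}$ meets $C_2\cup\dots\cup C_j$;
    \EndIf
  \EndFor
\EndWhile
\State reject if $(x,B)\approx(x,\emptyset)$ for some $x$, and accept otherwise;
\EndProcedure
\end{algorithmic}}

\subsection{Correctness of the procedure \Col}

We first record three properties of a run.

\begin{lemma}\label{lem:inv}
\begin{enumerate}[label=(\roman*)]
\item An arc supplied by $c$ at some moment is supplied by $c$ at all later moments.
\item Every solution of $I$ satisfies every arc of $G$.
\item When the procedure stops, $G$ contains every arc supplied by a constraint.
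\end{enumerate}
\end{lemma}
\begin{proof}
The relation $\approx$ only grows, so $T_c^{\approx}$ only shrinks. This gives (i).

For (ii), suppose that a solution $f$ satisfies all arcs present at line~4. Then $f$ gives equivalent nodes the same truth value. Its restriction to $V_c$ therefore lies in $T_c^{\approx}$, and $f$ satisfies the arcs computed at that line.

For (iii), the arcs supplied by $c$ depend only on the restriction of $\approx$ to $N_c$. This restriction changes only when $N_c$ meets two of the merged components. In that case line~8 puts $c$ in the queue.\qed
\end{proof}

\begin{theorem}\label{thm:correct}
Let $B$ be a core of bounded width. Then \Col\ accepts $I$ if and only if $I$ has a solution.
\end{theorem}
\begin{proof}
Termination is proved in Lemma~\ref{lem:time}. If the procedure rejects, $G$ has a path from some $(x,B)$ to $(x,\emptyset)$. No map satisfies all its arcs, so $I$ has no solution by Lemma~\ref{lem:inv}(ii).

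Assume that it accepts, and let $\approx$ be the final relation. Consider the bipartite graph that joins each constraint $c$ to the variables $x\in V_c$, and put
\[
P_c=T_c^{\approx},\qquad P_x=\{b:(x,\{b\})\not\approx(x,\emptyset)\},\qquad P_{cx}=\{(t,t(x)):t\in P_c\}.
\]
We show that this is a weak Prague instance, using Lemma~\ref{lem:inv}(iii) throughout.

If $P_c$ were empty, $c$ would supply both arcs between $(x,B)$ and $(x,\emptyset)$, for $x\in V_c$, and the procedure would reject. If no $t\in P_c$ has $t(x)=b$, then $c$ supplies both arcs between $(x,\{b\})$ and $(x,\emptyset)$, so $b\notin P_x$. Conversely, if $b\notin P_x$, the definition of $T_c^\approx$ excludes every $t$ with $t(x)=b$. Hence $P_{cx}$ projects onto $P_c$ and $P_x$, and we have a network.

Let $H$ be the directed graph whose vertices are the pairs $(v,Z)$ with $Z\subseteq P_v$. It has an arc from $(v,Z)$ to $(w,Z')$ when $v,w$ are adjacent and $Z'$ is the image of $Z$ under $P_{vw}$. Take a closed walk of positive length in $H$. It is made of segments
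\[
(x,S)\longrightarrow(c,Z)\longrightarrow(y,S'),
\]
where $Z=\{t\in P_c:t(x)\in S\}$ and $S'=\{t(y):t\in Z\}$. For each segment, $c$ supplies $(x,S)\to(y,S')$. Thus the pairs $(x,S)$ on the walk lie on a closed walk of $G$, and they are all equivalent. We draw two consequences.

First, every arc of the walk can be reversed in $H$. Indeed, $(x,S)\approx(y,S')$ gives $Z=\{t\in P_c:t(y)\in S'\}$. Also, $Z$ projects onto $S$ at $x$, because $S\subseteq P_x$.

Second, two vertices of the walk with the same first entry are equal. Suppose that $(x,S)$ and $(x,S'')$ occur, and take a constraint $c$ on $x$. Every $b\in P_x$ equals $t(x)$ for some $t\in P_c$, and $t$ satisfies both nodes or neither. Hence $S=S''$. Suppose that $(c,Z)$ and $(c,Z')$ occur. Each of $Z,Z'$ is the set of members of $P_c$ that satisfy the preceding vertex of the walk. These two vertices are equivalent nodes of $N_c$, so $Z=Z'$.

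The two consequences give the two implications in \eqref{eq:prague}.

Let $\mathbf B$ be the algebra of idempotent polymorphisms of $B$, and let $\mathbf E=\mathbf B^r$. Represent each $b\in B$ by a constant tuple. Represent each map $V_c\to B$ by composing it with a fixed surjection $\{1,\dots,r\}\to V_c$. The network is then a network over the universe of $\mathbf E$, and $\{(t,t(x)):t\in T_c\}$ is a subuniverse of $\mathbf E^2$ containing $P_{cx}$. By (F2) and (F3), there is a map $f$ with $f(c)\in T_c$ and $f(x)=f(c)(x)$ for all $c$ and all $x\in V_c$. Its restriction to the variables is a solution.\qed
\end{proof}

\subsection{Termination of the procedure \Col}

\begin{lemma}\label{lem:time}
The procedure \Col\ terminates, and it can be executed deterministically in time $m^{1+o(1)}$.
\end{lemma}
\begin{proof}
Since $|N_c|\le r2^d$, line~4 takes a bounded number of operations, and $O(m)$ arcs are inserted in total. We maintain the strong components by (F6). That algorithm is deterministic, so the insertions may depend on its earlier answers.

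Whenever a node belongs to $C_2\cup\dots\cup C_j$, the size of its component at least doubles. This happens $O(\log n)$ times for each node. Each time, line~8 scans the constraints on the variable of the node. The total cost of line~8, and hence the number of queue entries, is $O(m\log(n+1))$. Testing whether an arc is present adds at most a logarithmic factor.\qed
\end{proof}

\subsection{Complexity issues}

A run may insert quadratically many arcs in $n$. We show that few of them are needed to justify its outcome.

A \emph{derivation} from $I$ over $B$ is a sequence of implications, called \emph{lines}. The premises of a line are some earlier lines and at most one constraint. Every map from the variables to $B$ that satisfies the premises must satisfy the line. In addition, the line and its premises together may mention at most $\max(r,3)$ variables. For instance, $u\to u$ needs no premises, and $u\to w$ follows from $u\to v$ and $v\to w$. A \emph{refutation} is a derivation ending in some $(x,B)\to(x,\emptyset)$. The constraints that a refutation uses have no common solution.

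\begin{lemma}\label{lem:pull}
Let $g\colon B'\to B$ be a homomorphism. Replacing each node $(x,S)$ by $(x,g^{-1}(S))$ turns a refutation of $I$ over $B$ into a refutation of $I$ over $B'$.
\end{lemma}
\begin{proof}
A map $f$ satisfies $(x,g^{-1}(S))$ exactly when $g\circ f$ satisfies $(x,S)$. If $f$ satisfies a constraint in $B'$, then $g\circ f$ satisfies it in $B$. Finally, $g^{-1}(B)=B'$ and $g^{-1}(\emptyset)=\emptyset$.\qed
\end{proof}

\begin{theorem}\label{thm:csp}
Let $B$ be a template of bounded width with $d$ elements. A deterministic algorithm decides in time $m^{1+o(1)}$ whether an instance with $n$ variables and $m$ constraints has a solution. If there is none, it outputs within the same time a refutation with $O(n\alpha(n))$ lines that uses fewer than $2^{d+1}n$ constraints.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pull}, applied to a retraction, we may assume that $B$ is a core. The first claim then follows from Theorem~\ref{thm:correct} and Lemma~\ref{lem:time}.

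To produce the refutation, we also store the classes of $\approx$ in a union--find forest with union by size and path compression \cite{Tarjan}. (Proofs are extracted from such structures also in congruence closure \cite{NO}.) We keep the following invariant: both implications between a node and its parent have been derived. During a \emph{find}, we go down the search path and derive, by transitivity, both implications between each node on it and the root. This costs two lines per node, and it preserves the invariant under path compression.

Suppose that an insertion merges $C_1,\dots,C_j$, whose roots are $\rho_1,\dots,\rho_j$. Let $\approx$ be the relation just before the insertion. The arcs of $G$ between these components, including the new arc, form a strongly connected graph on $\{C_1,\dots,C_j\}$. Choose in it a spanning tree directed away from $C_1$ and a spanning tree directed towards $C_1$. Together they have at most $2(j-1)$ arcs. For each chosen arc $u\to v$, with label $c$, $u\in C_i$, and $v\in C_h$, proceed as follows.
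\begin{enumerate}
\item Perform a find on every node of $N_c$. Through the roots, derive all implications between equivalent nodes of $N_c$.
\item Derive $u\to v$ from these implications and $c$. This is legitimate because $c$ supplies the arc under $\approx$, by Lemma~\ref{lem:inv}(i). Only variables of $V_c$ are involved.
\item Derive $\rho_i\to v$, and then $\rho_i\to\rho_h$.
\end{enumerate}
Next, derive all $\rho_1\to\rho_i$ along the first tree and all $\rho_i\to\rho_1$ along the second. Finally, perform the $j-1$ unions. Each makes some $\rho_i$ a child of some $\rho_h$, and two lines through $\rho_1$ restore the invariant.

The sum of $j-1$ over all mergers is less than $2^dn$. Thus fewer than $2^{d+1}n$ arcs are chosen, and only their labels are used as constraints. There are $O(n)$ finds and unions, on $O(n)$ nodes. By \cite{Tarjan}, the finds produce $O(n\alpha(n))$ lines. All other steps produce $O(n)$ lines. If the procedure rejects, two more finds and one transitivity step yield $(x,B)\to(x,\emptyset)$.

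Every arc between two of the merged components has an endpoint outside $C_1$. The trees can therefore be found by scanning the arcs at the nodes of $C_2\cup\dots\cup C_j$. As in Lemma~\ref{lem:time}, this costs $O(m\log(n+1))$ in total.\qed
\end{proof}

In particular, a minimal unsolvable instance has fewer than $2^{d+1}n$ constraints, whatever the arity of the template.

Recall that the \emph{direct encoding} of $I$ has propositional variables $p_{x,b}$. Its clauses say that each $x$ has exactly one value $b$, and they exclude the tuples of values that violate a constraint.

\begin{corollary}
Over a template of bounded width, the direct encoding of an unsolvable instance with $n$ variables has a resolution refutation of constant width and length $O(n\alpha(n))$.
\end{corollary}
\begin{proof}
Represent $(x,S)\to(y,T)$ by the clauses $\neg p_{x,a}\vee\neg p_{y,b}$, for $a\in S$ and $b\notin T$. Each clause of a line follows from input clauses and earlier clauses over a bounded set of propositional variables. By the completeness of resolution, some subclause of it has a derivation of bounded length and width. The last line includes all unit clauses $\neg p_{x,b}$, for one variable $x$, and these contradict the clause $\bigvee_b p_{x,b}$.\qed
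\end{proof}

\section{\keg-tableaux for a fixed terminology}

Fix a two-variable terminology $\Phi$ and a set $\sigma$ of names. Types and links, defined next, refer to the equality-free atoms built from the names of $\Phi$ and $\sigma$.

\subsection{The templates of a terminology}

A \emph{type} is a truth assignment to the atoms over $x$ that satisfies all instances of $\Phi$ over $\{x\}$. A \emph{link} is a truth assignment to the atoms over $x,y$ that satisfies all instances of $\Phi$ over $\{x,y\}$. A link \emph{joins} the types that it induces on $x$ and on $y$. A \emph{clique} is a nonempty set of types in which any two, equal or not, are joined by a link.

In a model of $\Phi$, each element has a type and each pair of elements has a link. Hence the realized types form a clique. Conversely, assign a type to each element of a nonempty set, and assign to each unordered pair of distinct elements a link joining their types. The result is a model of $\Phi$, since no clause has more than two variables.

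A \emph{bundle} is a nonempty set of atoms of the forms $R(x,y)$ and $R(y,x)$, with $R\in\sigma$. Its \emph{converse} is obtained by exchanging $x$ and $y$. We introduce a unary symbol $[\gamma]$ for each $\sigma$-atom $\gamma$ over $x$, including the atoms $R(x,x)$, and a binary symbol $[\beta]$ for each bundle $\beta$. A clique $K$ gives a template $B_K$ with universe $K$, in which
\begin{itemize}
\item[-] $[\gamma]$ holds of the types that make $\gamma$ true;
\item[-] $[\beta]$ holds of $(s,t)$ if some link joining $s$ and $t$ makes all atoms of $\beta$ true.
\end{itemize}
An ABox $\A$ gives an instance $\A^\sharp$ on its individuals. It contains $[\gamma](a)$ whenever $\gamma(a)\in\A$, and $[\beta](a,b)$ whenever $\beta(a,b)\subseteq\A$. It has $O(|\A|)$ constraints and can be computed by sorting $\A$.

\begin{lemma}\label{lem:templates}
An ABox $\A$ is consistent if and only if $\A^\sharp\to B_K$ for some clique $K$.
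\end{lemma}
\begin{proof}
Given a model of $\Phi\cup\A$, let $K$ be its set of realized types and map each individual to its type. Conversely, a homomorphism $\A^\sharp\to B_K$ assigns types that satisfy all assertions on a single individual. If there are assertions between two distinct individuals, they form a bundle, and the homomorphism guarantees a link satisfying it. For the remaining pairs a link exists because $K$ is a clique. This defines a model of $\Phi\cup\A$. The empty ABox is consistent because $\Phi$ is satisfiable.\qed
\end{proof}

As in \cite{BCLW}, we discard redundant templates. Choose a minimal set of cliques, called \emph{principal}, such that every $B_K$ maps homomorphically to the template of a principal clique. By minimality, there is no homomorphism between the templates of two distinct principal cliques. Lemma~\ref{lem:templates} remains true when $K$ is required to be principal.

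\subsection{Construction of small tableaux}

For a type $t$, let $\tau_t(x)$ be the conjunction of the literals true in $t$. For a set $S$ of types, let $\tau_S(x)=\bigvee_{t\in S}\tau_t(x)$. Take a new individual $o$, new concept names $\Seen_t$, and new role names $\Imp_{S,T}$. Let $\Phi^+$ consist of $\Phi$ and the clausal forms of
\begin{align}
&(\forall x)\big(\tau_t(x)\to\Seen_t(o)\big),\label{eq:seen}\\
&\neg\Seen_s(o)\vee\neg\Seen_t(o)\quad\text{if no link joins $s$ and $t$},\label{eq:clash}\\
&(\forall x)(\forall y)\big(\Imp_{S,T}(x,y)\leftrightarrow(\tau_S(x)\to\tau_T(y))\big),\label{eq:imp}
\end{align}
for all types $s,t$ and all sets $S,T$ of types. Formula \eqref{eq:imp} is the $\DL$-axiom $\Imp_{S,T}\equiv\neg(C_S\times\neg C_T)$, where $C_S$ is the concept expressed by $\tau_S$.

The set $\Phi^+$ is a presentation. Indeed, any model of $\Phi$ can be expanded to a model of $\Phi^+$: choose $o$ arbitrarily, make $\Seen_t(o)$ true exactly when $t$ is realized, and define the new roles by \eqref{eq:imp}.

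\begin{lemma}\label{lem:upper}
Suppose that $B_K$ has bounded width for every principal clique $K$. Given an inconsistent ABox $\A$ with $n$ individuals and $m$ assertions, one can construct in time $m^{1+o(1)}$ a closed \keg-tableau for $\Phi^+\cup\A$ of size $O(n\alpha(n))$.
\end{lemma}
\begin{proof}
To \emph{decide} a set $W$ of individuals is to apply the PB-rule successively to all equality-free atoms over $W$ with names from $\Phi^+$ and $\sigma$. For $|W|\le3$ this has bounded cost.

Begin by applying the PB-rule to all atoms $\Seen_t(o)$. This creates a bounded number of branches. Consider one of them, and let $K$ be the set of types $t$ for which it contains $\Seen_t(o)$. If $K$ is empty, decide one individual of $\A$; each resulting branch falsifies an instance of $\Phi$ or of \eqref{eq:seen}. If $K$ is nonempty but is not a clique, the branch falsifies a clause \eqref{eq:clash}. In both cases it can be closed at bounded cost.

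Now let $K$ be a clique. Then $B_K$ maps to some $B_{K'}$ with $K'$ principal, and $\A^\sharp$ has no solution over $B_{K'}$. By Theorem~\ref{thm:csp} and Lemma~\ref{lem:pull}, we obtain a refutation of $\A^\sharp$ over $B_K$ with $O(n\alpha(n))$ lines. We process the lines in order, keeping one \emph{main branch}. For every line $(a,S)\to(b,T)$ already processed, the main branch contains $\Imp_{S,T}(a,b)$.

For the next line, apply the PB-rule to the corresponding atom. The positive side becomes the main branch. On the negative side, decide the set $W$ of individuals in the line and its premises. We have $|W|\le3$, because the template has only unary and binary relations.

We claim that each resulting branch is closed or falsifies an instance of $\Phi^+$. Suppose that one does neither. Its literals satisfy the instances of $\Phi$ over $W$. They therefore give each $a\in W$ a type $f(a)$, and each pair of members of $W$ a link. By \eqref{eq:seen}, $f(a)\in K$. Since the branch is not closed, these types and links make the assertions of $\A$ within $W$ true. Hence $f$ satisfies all constraints of $\A^\sharp$ within $W$. By \eqref{eq:imp}, $f$ satisfies the earlier lines used as premises and violates the current line. This contradicts the definition of a derivation.

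So each line costs a bounded number of rule applications. At the end, the main branch contains some $\Imp_{K,\emptyset}(a,a)$. Decide $\{a\}$. A resulting branch that is not closed and falsifies no instance would give $a$ a type in $K$, contrary to \eqref{eq:imp}. Thus all branches can be closed. Writing the tableau takes constant time per line.\qed
\end{proof}

\subsection{A lower bound for all presentations}

The next lemma adapts the size--width argument for tree-like resolution \cite{BW}, in the language of strategies \cite{AD08}.

\begin{lemma}\label{lem:game}
For every presentation $\Psi$ there is a constant $e$ with the following property. If there is a $k$-strategy from an ABox $\A$ to the $\sigma$-reduct of a finite model $U$ of $\Phi$, then every closed \keg-tableau for $\Psi\cup\A$ has more than $2^{(k-e)/2}$ branches.
\end{lemma}
\begin{proof}
Let $\ell\ge1$ bound the number of literals in a clause of $\Psi$, and put $e=2\ell+2$. The premises and the conclusion of an \Eg-step or of a substitution mention at most $e$ individuals in total.

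Give fresh names to the elements of $U$. The $\sigma$-atoms true in $U$ form a consistent ABox, so they hold in some model $\mathcal M$ of $\Psi$. Let $\HH$ be the strategy. We say that $h\in\HH$ \emph{covers} a formula $\psi$ if it is defined on all individuals of $\A$ that occur in $\psi$. In this case we evaluate $\psi$ in $\mathcal M$, reading each such individual $a$ as the element named $h(a)$. We say that $h$ \emph{forces} $\psi$ if every extension of $h$ in $\HH$ that covers $\psi$ makes it true. Forcing is inherited by extensions. The empty map forces all formulae of $\Psi\cup\A$.

Suppose that $|\mathrm{dom}\,h|\le k-e$ and that $h$ forces the premises of an \Eg-step or of a substitution. Then it forces the conclusion. To see this, take an extension of $h$ that covers the conclusion. Restrict it to $\mathrm{dom}\,h$ and the individuals of the conclusion, and then extend it within $\HH$ so as to cover the premises. The premises are now true, and so the conclusion is true. Similarly, $h$ cannot force two complementary literals or a literal $\neg(x=x)$, because some extension of $h$ covers them.

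Assume that a closed tableau has at most $2^{(k-e)/2}$ branches. We descend from its root, keeping a map $h\in\HH$ that forces all formulae met so far. Initially $h$ is empty. At a PB-step, let $\lambda$ be the literal on a side containing at most half of the remaining branches. If some extension of $h$ in $\HH$ covers $\lambda$ and makes it true, replace $h$ by such an extension with at most two new individuals, and move to that side. Otherwise $h$ forces the complement of $\lambda$, and we move to the other side.

There are at most $(k-e)/2$ moves of the first kind, so $|\mathrm{dom}\,h|\le k-e$ throughout. We reach a closed branch all of whose formulae are forced by $h$, which is impossible.\qed
\end{proof}

It remains to turn hard instances into ABoxes. An instance may put several constraints on one pair of variables, and these need not have a common link. We separate them by a simple form of the random construction of \cite{FV}.

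\begin{lemma}\label{lem:blow}
There are a constant $M$, finite models $U_K$ of $\Phi$ indexed by the cliques, and a polynomial-time map from instances $I$ with $n$ variables to ABoxes $\A(I)$ with at most $Mn$ individuals, such that:
\begin{enumerate}[label=(\roman*)]
\item if $\A(I)$ is consistent, then $I\to B_K$ for some clique $K$;
\item a homomorphism (resp., a $k$-strategy) from $I$ to $B_K$ yields a homomorphism (resp., a $k$-strategy) from $\A(I)$ to the $\sigma$-reduct of $U_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ be the number of types and $q$ the number of bundles. If $q=0$, take $M=1$ and omit everything that concerns bundles below. Otherwise, we choose $M$ and bundles $\chi(i,j)$, for distinct $i,j\le M$, with two properties. The bundle $\chi(j,i)$ is the converse of $\chi(i,j)$. For all sets $Y,Z$ of at least $\mu=\lceil M/\theta\rceil$ indices, every bundle occurs as $\chi(i,j)$ with $i\in Y$ and $j\in Z$. Choosing $\chi(i,j)$ uniformly and independently for $i<j$, the second property fails with probability at most $q\,4^M(1-1/q)^{\mu(\mu-1)/2}$. This is less than $1$ for large $M$.

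The individuals of $\A(I)$ are pairs $(x,i)$, with $x$ a variable and $i\le M$. For each constraint $[\gamma](x)$, we assert $\gamma$ of every $(x,i)$. For each constraint $[\beta](x,y)$, we assert the atoms of $\beta$ of every pair $((x,i),(y,j))$ with $i\ne j$ and $\chi(i,j)=\beta$.

For (i), take a model of $\Phi\cup\A(I)$, interpreting arbitrarily the pairs $(x,i)$ that occur in no assertion. Let $K$ be its set of realized types, and let $f(x)$ be a most frequent type among $(x,1),\dots,(x,M)$. Unary constraints are clearly satisfied by $f$. For a constraint $[\beta](x,y)$, the choice of $\chi$ gives $i,j$ with $\chi(i,j)=\beta$ such that $(x,i)$ and $(y,j)$ have types $f(x)$ and $f(y)$. Their link shows that $f$ satisfies the constraint.

For (ii), let $U_K$ have universe $\{1,\dots,M\}\times K$, and give $(i,s)$ the type $s$. For distinct elements $(i,s)$ and $(j,t)$, choose a link joining $s$ and $t$. If $i\ne j$, choose one that makes $\chi(i,j)$ true whenever this is possible. The requirement does not depend on the order of the two elements. Every partial homomorphism $h$ from $I$ to $B_K$ now gives the partial homomorphism $(x,i)\mapsto(i,h(x))$ from $\A(I)$ to $U_K$. If $h$ ranges over a $k$-strategy, the restrictions of these maps to at most $k$ individuals form a $k$-strategy.\qed
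\end{proof}

\subsection{The dichotomy}

We say that $\sigma$ \emph{names all sets of types} if, for each set of types, some concept name in $\sigma$ is true in exactly those types. This is the case when assertions may use every Boolean combination of concept names and concepts $\exists R.\mathit{Self}$.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a two-variable terminology and $\sigma$ a finite set of names.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $(\Phi,\sigma)$ is Datalog-rewritable. Then the consistency of an ABox $\A$ with $n$ individuals and $m$ assertions is decidable in deterministic time $m^{1+o(1)}$. If $\A$ is inconsistent, one can compute within the same time an inconsistent subset with $O(n)$ assertions, and a closed \keg-tableau for $\Phi^+\cup\A$ of size $O(n\alpha(n))$.
\item Suppose that $(\Phi,\sigma)$ is not Datalog-rewritable. Then there is $\varepsilon>0$ such that, for every presentation $\Psi$ and infinitely many $n$, some inconsistent ABox $\A$ with at most $n$ individuals has no closed \keg-tableau for $\Psi\cup\A$ with fewer than $2^{\varepsilon n}$ branches. If, in addition, $\sigma$ names all sets of types, then consistency is NP-complete.
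\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that the templates of all principal cliques have bounded width. The relations of $\A^\sharp$ are definable from $\A$ by Datalog rules. By (F1) and Lemma~\ref{lem:templates}, inconsistency is a finite conjunction of Datalog queries, so $(\Phi,\sigma)$ is Datalog-rewritable. To decide consistency, apply Theorem~\ref{thm:csp} to $\A^\sharp$ once for each principal clique. If all runs reject, collect the assertions that give rise to the constraints used in the refutations. There are $O(n)$ of them, and they are inconsistent by Lemma~\ref{lem:templates}. The tableau is given by Lemma~\ref{lem:upper}.

Suppose instead that $B_K$ does not have bounded width, for some principal $K$. For an instance $I$, let $I'$ be the disjoint union of $I$ and $B_K$. We claim that
\begin{equation}\label{eq:red}
\A(I')\text{ is consistent}\quad\Longleftrightarrow\quad I\to B_K.
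\end{equation}
If $I\to B_K$, then $I'\to B_K$, and Lemma~\ref{lem:blow}(ii) maps $\A(I')$ into a model of $\Phi$. If $\A(I')$ is consistent, Lemma~\ref{lem:blow}(i) shows that $I'$ maps to the template of some principal clique. That clique must be $K$, because $I'$ contains $B_K$.

By (F4), for infinitely many $\nu$ there is an unsolvable instance $I$ with $\nu$ variables and a $k$-strategy to $B_K$, where $k=\lceil\delta\nu\rceil$. Using the identity on the copy of $B_K$, we get a $k$-strategy from $I'$ to $B_K$. Hence there is a $k$-strategy from the inconsistent ABox $\A(I')$ to $U_K$. The true $\sigma$-atoms of $U_K$ are consistent and $k$ is unbounded, so by (F1) the pair $(\Phi,\sigma)$ is not Datalog-rewritable.

The ABox $\A(I')$ has at most $n=M(\nu+|K|)$ individuals. By Lemma~\ref{lem:game}, every closed tableau for $\Psi\cup\A(I')$ has more than $2^{(\delta\nu-e)/2}$ branches. For $\varepsilon=\delta/(4M)$ and large $\nu$, this is at least $2^{\varepsilon n}$.

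Finally, if $\sigma$ names all sets of types, every subset of $K$ is a relation of $B_K$. Consistency is then NP-hard by (F5) and \eqref{eq:red}, and it is in NP by Lemma~\ref{lem:templates}.

The two cases are exhaustive. We have shown that the first implies Datalog-rewritability and the second excludes it, so they are exactly (a) and (b).\qed
\end{proof}

The notions of presentation and of Datalog-rewritability depend only on which ABoxes are consistent. They therefore make sense for other description logics.

\begin{corollary}
Let $\mathcal T$ be a satisfiable $\SHI$-TBox and $\sigma$ a finite set of names. If inconsistency of ABoxes with $\mathcal T$ is definable in Datalog, the bounds of Theorem~\ref{thm:main}(a) hold, for a suitable presentation. Otherwise the exponential lower bound of Theorem~\ref{thm:main}(b) holds for every presentation.
\end{corollary}
\begin{proof}
By \cite{BCLW}, there is a finite $\sigma$-structure $B$ such that an ABox is consistent with $\mathcal T$ if and only if it maps to $B$. Adding an isolated element if necessary, we may take $B$ nonempty. Introduce a new concept name $D_b$ for each $b\in B$. Let $\Phi$ consist of the universal closures of $\bigvee_b D_b(x)$, of $\neg C(x)\vee\neg D_b(x)$ for $b\notin C^B$, and of $\neg R(x,y)\vee\neg D_b(x)\vee\neg D_{b'}(y)$ for $(b,b')\notin R^B$. This two-variable terminology has the same consistent ABoxes as $\mathcal T$, and Theorem~\ref{thm:main} applies.\qed
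\end{proof}

\section{Remarks on different presentations of a terminology}

The size bound in Theorem~\ref{thm:main}(a) cannot be improved in general by more than the factor $\alpha(n)$. With the axioms $C\sqsubseteq\forall R.C$ and $C\sqcap D\sqsubseteq\bot$, refuting an $R$-path from a member of $C$ to a member of $D$ requires an instance of the first axiom for every edge.

The passage from $\Phi$ to $\Phi^+$ cannot be omitted. The following consequence of \cite{BIW} shows that it can turn nearly exponential tableaux into almost linear ones.

\begin{proposition}
There is a Datalog-rewritable pair $(\Phi,\sigma)$ such that, for infinitely many $n$, some inconsistent ABox $\A$ with $O(n)$ individuals requires closed \keg-tableaux for $\Phi\cup\A$ of size $2^{\Omega(n/\log n)}$.
\end{proposition}
\begin{proof}
Let $\sigma=\{F,G,N,P,Q\}$. Abbreviate $F_1\sqcup F_2$ by $\hat F$ and $G_1\sqcup G_2$ by $\hat G$. Let $\Phi$ be the clausal form, without new names, of
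\[
F\sqsubseteq\hat F,\quad G\sqsubseteq\hat G,\quad N\sqsubseteq\neg\hat F,\quad
\hat F\sqcap\hat G\sqsubseteq\forall P.\hat F,\quad \hat F\sqcap\hat G\sqsubseteq\forall Q.\hat G.
\]
Read with $\hat F$ and $\hat G$ as predicates, these axioms are Horn rules, and they form a Datalog rewriting.

Take a directed acyclic graph with in-degrees $0$ and $2$, in which some vertices are designated as targets. Its \emph{pebbling formula} has variables $p_{v,1},p_{v,2}$ for each vertex $v$. Call $v$ true if $p_{v,1}\vee p_{v,2}$ holds. The clauses say that the sources are true, that a vertex with two true predecessors is true, and that the targets are not true. For suitable graphs with $n$ vertices, this formula is unsatisfiable, and every decision tree that finds a falsified clause has size $2^{\Omega(n/\log n)}$ \cite{BIW}.

As individuals take the vertices that are not sources, together with a new individual $z_v$ for each target $v$. We regard $v$ as the first and only predecessor of $z_v$, and we assert $N(z_v)$. If $u$ is the first predecessor of $w$, assert $F(w)$ when $u$ is a source and $P(u,w)$ otherwise. For second predecessors use $G$ and $Q$ in the same way. By induction, every vertex that is not a source belongs to $\hat F\sqcap\hat G$. Hence each $z_v$ belongs to $\hat F$, and the ABox is inconsistent.

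Replace $F_i(w)$ by $p_{u,i}$, where $u$ is the first predecessor of $w$. Replace $G_i(w)$ likewise, using the second predecessor if there is one. Make the assertions and the atoms $a=a$ true, and all remaining atoms false. Every instance of $\Phi$ becomes true or becomes a clause of the pebbling formula.

A closed tableau now yields a decision tree of proportional size. A PB-step is a query. An \Eg-step is a query on its conclusion, and a negative answer exhibits a falsified clause. Queries whose answer is constant or already known are skipped. The literals along a path of answers are all true, so the path cannot reach the end of a closed branch and must stop at a falsified clause. The lower bound follows.\qed
\end{proof}

\section{Conclusions and future work}

We proved that every finite-template constraint satisfaction problem of bounded width is decidable in almost linear time and has refutations of almost linear length. For fixed equality-free two-variable terminologies and for $\SHI$-TBoxes, with atomic data, this leaves two possibilities for the \keg-system. Either some presentation gives closed tableaux of size $O(n\alpha(n))$, or every presentation requires exponential size infinitely often.

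These are results on data complexity. The constants grow very quickly with the terminology, and the procedure has not been implemented. It decides consistency and produces refutations, but it does not construct a model of a consistent ABox. We leave open whether a model can also be found in almost linear time, and whether the factor $\alpha(n)$ is necessary. Our classification also leaves out the unrestricted role chains, cardinality restrictions, nominals, and data types of the full logic $\DL$.

\begin{thebibliography}{99}

\bibitem{APT} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Inform. Process. Lett.}, 8(3), 1979.

\bibitem{AD08} A.~Atserias and V.~Dalmau. A combinatorial characterization of resolution width. \emph{J. Comput. System Sci.}, 74(3), 2008.

\bibitem{AD22} A.~Atserias and V.~Dalmau. Promise constraint satisfaction and width. In \emph{Proc. SODA}, 2022.

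\bibitem{AO} A.~Atserias and J.~Ochremiak. Proof complexity meets algebra. \emph{ACM Trans. Comput. Log.}, 20(1), 2019.

\bibitem{Barto} L.~Barto. The collapse of the bounded width hierarchy. \emph{J. Logic Comput.}, 26(3), 2016.

\bibitem{BK14} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by local consistency methods. \emph{J. ACM}, 61(1), 2014.

\bibitem{BK16} L.~Barto and M.~Kozik. Robustly solvable constraint satisfaction problems. \emph{SIAM J. Comput.}, 45(4), 2016.

\bibitem{BIW} E.~Ben-Sasson, R.~Impagliazzo, and A.~Wigderson. Near optimal separation of tree-like and general resolution. \emph{Combinatorica}, 24(4), 2004.

\bibitem{BW} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{J. ACM}, 48(2), 2001.

\bibitem{BCLW} M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.}, 39(4), 2014.

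\bibitem{Brady} Z.~Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

\bibitem{CNS} D.~Cantone, M.~Nicolosi-Asmundo, and D.~F. Santamaria. An optimized KE-tableau-based system for reasoning in the description logic $\DL$ (extended version). arXiv:1804.11222, 2018.

\bibitem{CKLMP} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, and M.~Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. In \emph{Proc. STOC}, 2024.

\bibitem{DM} M.~D'Agostino and M.~Mondadori. The taming of the cut. Classical refutations with analytic cut. \emph{J. Logic Comput.}, 4(3), 1994.

\bibitem{DG} W.~F. Dowling and J.~H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. \emph{J. Logic Programming}, 1(3), 1984.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

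\bibitem{GGPP} E.~Gr\"adel, M.~Grohe, B.~Pago, and W.~Pakusa. A finite-model-theoretic view on propositional proof complexity. \emph{Log. Methods Comput. Sci.}, 15(1), 2019.

\bibitem{Kazda} A.~Kazda. CSP for binary conservative relational structures. \emph{Algebra Universalis}, 75(1), 2016. Numbering as in arXiv:1112.1099.

\bibitem{KV} P.~G. Kolaitis and M.~Y. Vardi. Conjunctive-query containment and constraint satisfaction. \emph{J. Comput. System Sci.}, 61(2), 2000.

\bibitem{Kozik} M.~Kozik. Solving CSPs using weak local consistency. \emph{SIAM J. Comput.}, 50(4), 2021.

\bibitem{LZ} B.~Larose and L.~Z\'adori. Bounded width problems and algebras. \emph{Algebra Universalis}, 56, 2007.

\bibitem{LW} C.~Lutz and F.~Wolter. The data complexity of description logic ontologies. \emph{Log. Methods Comput. Sci.}, 13(4), 2017.

\bibitem{NO} R.~Nieuwenhuis and A.~Oliveras. Fast congruence closure and extensions. \emph{Inform. and Comput.}, 205(4), 2007.

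\bibitem{Tarjan} R.~E. Tarjan. Efficiency of a good but not linear set union algorithm. \emph{J. ACM}, 22(2), 1975.

\end{thebibliography}
\end{document}
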